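\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\allowdisplaybreaks[2]

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Range of the Cut-Set Bound and the Limits of Entropic Linear Programs in Private Information Retrieval Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a single-round private information retrieval (PIR) system with $N$ non-colluding servers and $K$ messages, the storage cost $\alpha$ and the download cost $\beta$ per server obey the cut-set bound $(N-1)\alpha+\beta\geq K$. We determine where this bound is tight, for all $N,K\geq2$ and with no restriction on the storage code: it is the optimal tradeoff if and only if $\alpha\leq\max\{K/N,(K-1)/(N-1)\}$. For $K>N$, this settles the tradeoff over the whole range in which the total download falls from $K$ messages to $N$. For $K=N$, the bound is tight at one point only, but it is tangent to the tradeoff there. Consequently, for every $K=N$ the optimal region is not a polygon, and no finite entropic linear program (LP) describes it, whichever Shannon or non-Shannon inequalities the program contains. We also show that the relaxed entropic LP of Guo, Zhou, and Tian does not give a constant-factor approximation: when $K$ is at least a suitable multiple of $N\log N$, there is a storage cost at which it underestimates the download cost by a factor $\Omega(N/\log N)$. The proofs use two linear code constructions and two converse bounds that hold for nonlinear codes as well.
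\end{abstract}

\section{Introduction}
Private information retrieval (PIR) allows a user to obtain one of $K$ messages from $N$ servers while each server remains ignorant of which message was requested \cite{chor}. When every server holds every message, the least possible download is known \cite{SunJafar}. When storage is limited, the download must grow, and the problem is to find the optimal tradeoff between the storage cost $\alpha$ and the download cost $\beta$. Both are measured per server and in units of one message.

Most of what is known concerns particular classes of storage codes. The tradeoff has been determined for messages that are separately encoded by a maximum distance separable (MDS) code \cite{BanawanUlukus} and for uncoded storage \cite{Attia}, and the two constructions were combined in \cite{BanawanITW}. Encoding the messages jointly can do better \cite{ChanHoYamamoto,SunTian}, and the capacity of jointly MDS-coded systems was recently found for certain systematic storage patterns \cite{Xu}. For $N=K=2$, nonlinear codes outperform linear ones \cite{SunJafarMulti,TianSunChen}.

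For unrestricted codes, Tian \cite{TianStorage} proved the \emph{cut-set bound}
\begin{align}
(N-1)\alpha+\beta\geq K, \label{eqn:cutset}
\end{align}
which is met at $(\alpha,\beta)=(K/N,K/N)$ by storing the messages without redundancy and downloading all of them. He also obtained one further bound for $N=K=2$ by a copy argument, and suggested that a precise characterization may need non-Shannon inequalities. Guo, Zhou, and Tian \cite{GZT} gave a regime-wise $2$-approximation, new codes, and a relaxed entropic linear program (LP) of polynomial size. Their upper and lower bounds on the download cost were numerically farthest apart when $\alpha$ is slightly larger than $K/N$. They proposed a further study of the relaxed LP as a route to better approximate or precise characterizations. In these works, the unrestricted tradeoff is known exactly only at $\alpha=K/N$ and where the storage is large enough to reach the capacity of the replicated system.

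This paper studies the regime of small storage and the power of the LP approach. There are three main results.
\begin{enumerate}
\item The exact range of the cut-set bound: For all $N,K\geq2$, the bound \eqref{eqn:cutset} is the optimal tradeoff precisely when $\alpha\leq\max\{K/N,(K-1)/(N-1)\}$. When $K>N$ this is a full segment. When $K\leq N$ it is the minimum storage point alone.
\item A tradeoff with infinitely many extreme points: When $K=N$, the optimal tradeoff leaves the cut-set line tangentially. Thus no finite LP can give a precise characterization for any of these systems, even if auxiliary random variables and non-Shannon inequalities are added to it.
\item An unbounded gap for the relaxed entropic LP: At a storage cost slightly above $K/(N-1)$, the LP of \cite{GZT} is off by a factor $\Omega(N/\log^2N)$ whenever $K\geq N$, and by a factor $\Omega(N/\log N)$ when $K$ is large.
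\end{enumerate}

The main tool is an infinite family of lower bounds. To obtain it, we repeatedly reveal a resampled copy of what one server knows about a message and the other servers, and track how far the system moves from the cut-set line. Copy variables go back to Zhang and Yeung \cite{ZhangYeung} and were brought to PIR in \cite{TianStorage}. Mat\'u\v{s} \cite{Matus} iterated them to show that the closure of the entropy region is not polyhedral, and further infinite families appear in \cite{DFZ}. Our second result follows the pattern of \cite{Matus}, in which an infinite family of inequalities is paired with examples that approach a face tangentially. Conditional sampling has also been used recently for exact-repair regenerating codes \cite{TianRepair}.

Section~\ref{sec:formulation} fixes the model, and Section~\ref{sec:main} states the three results. The codes are given in Section~\ref{sec:codes}. Section~\ref{sec:lower} derives the lower bounds and completes the proofs, and Section~\ref{sec:conclusion} lists what is not settled here. Three technical arguments are placed in the appendices.

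\section{Problem Formulation}\label{sec:formulation}
We use the single-round, zero-error model of \cite{GZT}, with $N,K\geq2$ and finite alphabets throughout. Let $[i:j]=\{i,i+1,\ldots,j\}$. A subscript $-n$ refers to all the servers except server $n$.

The messages $W=(W_1,\ldots,W_K)$ are independent, and each is uniform on $\cX^L$. Server $n$ stores a function $S_n$ of $W$. To retrieve $W_k$, the user computes queries $Q_1^{[k]},\ldots,Q_N^{[k]}$ from a random key $\bF$ that is independent of $W$. Server $n$ returns an answer $A_n^{[k]}$, which is a fixed function of its query and of $S_n$. An $(N,K)$ PIR code must satisfy
\begin{align}
&H(W_k|A_{1:N}^{[k]},\bF)=0, \label{eqn:correct}\\
&\Pr(Q_n^{[k]}=q)=\Pr(Q_n^{[k']}=q) \label{eqn:private}
\end{align}
for all $k,k',n$ and $q$. None of the functions involved is assumed to be linear.

The storage cost is the total size of the stored contents, and the download cost is the expected total length of the answers. Both are measured in $|\cX|$-ary symbols and divided by $NL$. A pair $(\alpha,\beta)$ is achievable if some code has storage cost at most $\alpha$ and download cost at most $\beta$. For such a code,
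\begin{align}
\sum_{n=1}^NH(S_n)\leq N\alpha L,\qquad \sum_{n=1}^NH(A_n^{[k]}|\bF)\leq N\beta L. \label{eqn:costs}
\end{align}
Let $\cR$ be the closure of the set of achievable pairs. It is convex by space-sharing. For $\alpha\geq K/N$, the optimal tradeoff is
\begin{align}
\beta_{\min}(\alpha)\triangleq\min\{\beta:(\alpha,\beta)\in\cR\}.
\end{align}
We measure the distance of a pair from the cut-set line, and its total redundancy, by
\begin{align}
\gamma\triangleq(N-1)\alpha+\beta-K,\qquad \tau\triangleq N\alpha-K.
\end{align}
Both are nonnegative on $\cR$. All our lower bounds are closed conditions on $(\alpha,\beta)$, so it suffices to prove them for achievable pairs.

\section{Three Main Results}\label{sec:main}
The three theorems below are proved in Section~\ref{sec:proofs}.

\subsection{The Exact Range of the Cut-Set Bound}
\begin{theorem}\label{thm:range}
Let $N,K\geq2$ and $\alpha\geq K/N$. Then $\beta_{\min}(\alpha)=K-(N-1)\alpha$ if and only if
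\begin{align}
\alpha\leq\alpha^*\triangleq\max\left\{\frac KN,\frac{K-1}{N-1}\right\}.
\end{align}
\end{theorem}

For $K>N$, the optimal tradeoff therefore begins with the segment from $(K/N,K/N)$ to $((K-1)/(N-1),1)$. Along it, each redundant symbol in the storage saves exactly $N-1$ downloaded symbols. Since $\cR$ is closed, the theorem also says that no sequence of codes, linear or not, approaches any other point of the cut-set line.

\subsection{A Tradeoff with Infinitely Many Extreme Points}
When $K=N$, the segment shrinks to the point $(1,1)$. The cut-set bound nevertheless gives the correct slope there.

\begin{theorem}\label{thm:curved}
Let $K=N\geq2$. For $0<\epsilon\leq1/N$,
\begin{align}
\frac{\epsilon}{5}\exp\left(-\frac{1}{(N-1)\epsilon}\right)\leq\beta_{\min}(1+\epsilon)-\big(1-(N-1)\epsilon\big)\leq N(N-1)\epsilon^2. \label{eqn:curved}
\end{align}
In particular, $\cR$ has infinitely many extreme points.
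\end{theorem}

\begin{remark}
An entropic LP \cite{Yeung} has finitely many variables and finitely many linear constraints, so the outer bound that it defines in the $(\alpha,\beta)$ plane is a polyhedron. This stays true after adding finitely many auxiliary random variables, copy constraints, or non-Shannon inequalities. By Theorem~\ref{thm:curved}, when $K=N$ every such bound is loose at storage costs arbitrarily close to the minimum.
\end{remark}

\subsection{An Unbounded Gap for the Relaxed Entropic LP}
For each $a_0,b_0\geq0$, the relaxed entropic LP of \cite[Proposition 2]{GZT}, which is restated in Appendix~\ref{app:lp}, gives a lower bound on $a_0\alpha+b_0\beta$. Let $\beta_{\mathrm{LP}}(\alpha)$ be the least $\beta$ for which $(\alpha,\beta)$ satisfies all of these bounds. Write $h_r=\sum_{i=1}^r1/i$ for the harmonic numbers, with $h_0=0$.

\begin{theorem}\label{thm:gap}
Let $K\geq N\geq2$ and $\alpha^\circ=(K+2h_{N-1})/(N-1)$. Then
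\begin{align}
\frac{\beta_{\min}(\alpha^\circ)}{\beta_{\mathrm{LP}}(\alpha^\circ)}\geq\frac{(N-1)^2}{8Nh_{N-1}^2}.
\end{align}
If moreover $K\geq3Nh_{N-1}$, then this ratio is at least $(N-1)^2/(4Nh_{N-1})$.
\end{theorem}

The same gap applies to any bound that is obtained by keeping only some of the constraints of this LP.

\section{Codes to Meet and Approach the Cut-Set Bound}\label{sec:codes}
Both constructions are linear and encode the messages jointly. We call them C and D to distinguish them from Constructions A and B of \cite{GZT}.

\subsection{Construction-C: $K>N$}
As in \cite{chor,Tajeddine}, the user hides the request with a random mask that cancels across a parity check. In addition, each server holds a block that no other server can compute, and adds it to every answer. These blocks need no redundancy, and they do not lengthen the answers.

\noindent\textbf{Example:} Let $(N,K)=(2,3)$, $L=1$ and $\cX=\bbF_3$. Write the messages as $W_1=T_2-T_1$, $W_2=T_1+T_2$ and $W_3=T_1+T_2+b$. Server $n$ stores $(T_n,b)$. The user draws $v$ uniformly from $\bbF_3$ and obtains the following answers.
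\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
request & server 1 & server 2 & decoding\\ \hline
$W_1$ & $T_1-vb$ & $T_2-vb$ & $A_2-A_1$\\ \hline
$W_2$ & $T_1+vb$ & $T_2-vb$ & $A_1+A_2$\\ \hline
$W_3$ & $T_1+(v+1)b$ & $T_2-vb$ & $A_1+A_2$\\ \hline
\end{tabular}
\end{center}
Each server sees a uniform coefficient of $b$, and $(\alpha,\beta)=(2,1)$.

In general, let $\cX=\bbF$ be a field with at least three elements, fix $\omega\in\bbF\setminus\{0,1\}$, and let $L=N-1$. For $k\in[1:K]$ and $n\in[1:N]$, put $g_{k,n}=\omega$ if $k=n<N$, and $g_{k,n}=1$ otherwise.

\begin{itemize}
\item \textbf{Storage:} Define the vectors $T_n=(W_n-W_N)/(\omega-1)$ for $n<N$, and $T_N=W_N-\sum_{n<N}T_n$. For $k>N$, let $b_{1,k},\ldots,b_{N-1,k}$ be the symbols of $W_k-W_N$, and let $b_{N,k}=-\sum_{n<N}b_{n,k}$. The vectors $B_n=(b_{n,k})_{k>N}\in\bbF^{K-N}$ satisfy $\sum_nB_n=0$. Server $n$ stores $(T_n,B_n)$, which is $K-1$ symbols.

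\item \textbf{Retrieval:} Consider matrices with rows indexed by $[1:N-1]$ and columns indexed by $[N+1:K]$. If $k>N$ and $n<N$, let $E_{k,n}$ have a one in position $(n,k)$ and zeros elsewhere. Otherwise let $E_{k,n}=0$. Then for every $k\in[1:K]$,
\begin{align}
W_k=\sum_{n=1}^N\left(g_{k,n}T_n+E_{k,n}B_n\right).
\end{align}
The user draws a uniformly random matrix $V$, and the queries and answers are
\begin{align}
Q_n^{[k]}=g_{k,n}^{-1}(V+E_{k,n}),\qquad A_n^{[k]}=T_n+Q_n^{[k]}B_n.
\end{align}
Each answer has $N-1$ symbols, and $\sum_ng_{k,n}A_n^{[k]}=W_k+V\sum_nB_n=W_k$. Each query is uniformly distributed for every $k$, so \eqref{eqn:private} holds.
\end{itemize}

We have shown the following.
\begin{proposition}\label{prop:C}
If $K>N\geq2$, then $(\alpha,\beta)=\left(\frac{K-1}{N-1},1\right)$ is achievable.
\end{proposition}

\subsection{Construction-D: $K=N$}
Here the entire system has one redundant symbol, and each server sends all that it stores except at most one symbol. A zero symbol that is never stored completes each cycle of positions, a device familiar from array codes \cite{EVENODD}.

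\noindent\textbf{Example:} Let $N=K=2$, $L=2$ and $\cX=\bbF_2$, with $W_1=(a_1,a_2)$ and $W_2=(b_1,b_2)$. The servers store the nonzero entries below.
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
position & $S_1$ & $S_2$\\ \hline
$0$ & $0$ & $b_1+b_2$\\ \hline
$1$ & $a_1+b_1$ & $a_1$\\ \hline
$2$ & $a_1+a_2+b_1+b_2$ & $a_1+a_2+b_1$\\ \hline
\end{tabular}
\end{center}
The row sums are $b_1+b_2$, $b_1$ and $b_2$, so a user who wants $W_2$ can skip a random row. If the column of $S_1$ is shifted down cyclically by one position, the row sums become $a_1+a_2$, $a_1$ and $a_2$, so a user who wants $W_1$ can skip a random shifted row. This gives $(\alpha,\beta)=(5/4,5/6)$.

In general, let $\cX$ be any finite field, let $L\geq1$, and take positions $j$ modulo $L+1$. Extend the message $W_k=(W_{k,1},\ldots,W_{k,L})$ by $W_{k,0}=-\sum_{j=1}^LW_{k,j}$.

\begin{itemize}
\item \textbf{Storage:} For $j\in[0:L]$, define
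\begin{align}
c_{n,j}=\sum_{i=1}^j(W_{n,i}-W_{N,i})\quad(n<N),\qquad c_{N,j}=W_{N,j}+\sum_{n<N}c_{n,j}.
\end{align}
For $n<N$ we have $c_{n,0}=0$, and server $n$ stores $c_{n,1},\ldots,c_{n,L}$. Server $N$ stores $c_{N,0},\ldots,c_{N,L}$. The total is $NL+1$ symbols.

\item \textbf{Retrieval:} Put $t_{k,n}=1$ if $k=n<N$, and $t_{k,n}=0$ otherwise. For $n<N$, the identity $c_{n,j}-c_{n,j-1}=W_{n,j}-W_{N,j}$ holds at every position, including $j=0$. Therefore
\begin{align}
W_{k,j}=c_{N,j}-\sum_{n<N}c_{n,j-t_{k,n}}\quad\text{for all }k\text{ and }j. \label{eqn:lines}
\end{align}
The user draws a uniform position $v$ and asks server $n$ for its stored symbols at all positions other than $v-t_{k,n}$. By \eqref{eqn:lines}, the answers determine $W_{k,j}$ for every $j\neq v$. The last symbol follows from $\sum_{j=0}^LW_{k,j}=0$. Each server sees a uniform position for every $k$, so \eqref{eqn:private} holds, and each stored symbol is sent with probability $L/(L+1)$.
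\end{itemize}

\begin{proposition}\label{prop:D}
If $K=N\geq2$, then for every integer $L\geq1$ the pair
\begin{align}
(\alpha,\beta)=\left(1+\frac1{NL},\frac{NL+1}{N(L+1)}\right)
\end{align}
is achievable. It has $\tau=\frac1L$ and $\gamma=\frac{N-1}{NL(L+1)}$.
\end{proposition}

\begin{remark}
For $N=2$ and $L=1$, this is Construction-A of \cite{GZT} with two messages. The joint MDS codes of \cite{Xu} attain the same total storage and total download with $KL+1$ servers, each holding a fraction $1/L$ of a message. Theorem~\ref{thm:curved} requires the number of servers to stay equal to $K$ as $L$ grows, which is what Construction-D provides.
\end{remark}

\section{Lower Bounds from Auxiliary Random Variables}\label{sec:lower}
Fix a code that achieves $(\alpha,\beta)$. From now on, every information measure is divided by $L$ and is implicitly conditioned on $\bF$.

A \emph{side variable} is a finite random variable $Z$, jointly distributed with $W$, such that $(W,Z)$ is independent of $\bF$. Suppose that an information measure involves only one answer $A_n^{[k]}$ together with functions of $(W,Z)$. Then it is an average over the query to server $n$, and by \eqref{eqn:private} it does not depend on $k$. In such measures we simply write $A_n$. For instance, \eqref{eqn:correct} gives $H(W_k|A_n,S_{-n})=0$ for each $k$, and hence
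\begin{align}
H(W|A_n,S_{-n})=0. \label{eqn:all}
\end{align}
This is the observation behind the cut-set bound in \cite{TianStorage}.

\subsection{An Infinite Family of Lower Bounds}
Define the constants
\begin{align}
M=N(N-1),\quad\nu=\frac NK,\quad\rho=1+\frac1M,\quad\sigma=1+\frac{1-\nu}{M},\quad G_J=\frac1M\sum_{i=0}^{J-1}\sigma^i.
\end{align}
Note that $\sigma>0$, because $\nu\leq N\leq M$.

\begin{theorem}\label{thm:family}
Let $N,K\geq2$. For every $(\alpha,\beta)\in\cR$ and every integer $J\geq0$,
\begin{align}
\big(\nu(1-\beta)+\gamma\big)G_J\leq1+\gamma(\rho^J-1). \label{eqn:family}
\end{align}
\end{theorem}

The idea is easiest to see when $K=N$, $\gamma=0$ and $\beta<1$. One answer is then shorter than a message, so the other $N-1$ servers must know something about that message. Because $\gamma=0$, this knowledge has to appear in their answers to every query. Revealing it therefore lowers the storage, the download, and the entropy of the messages by the same amount. The conditioned system is again on the cut-set line, and the argument can be repeated until more has been revealed than the messages contain.

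To make this quantitative, define for a side variable $Z$
\begin{align}
&w(Z)=H(W|Z),\qquad s(Z)=\sum_{n=1}^NH(S_n|Z),\qquad d(Z)=\sum_{n=1}^NH(A_n|Z),\notag\\
&\Delta(Z)=(N-1)s(Z)+d(Z)-Nw(Z).
\end{align}
The next lemma, proved in Appendix~\ref{app:step}, is one step of the argument. It does not require the messages to be independent given $Z$.

\begin{lemma}[Resampling lemma]\label{lem:step}
For every side variable $Z$ there is a side variable $Z'$ such that, with $p=w(Z)-w(Z')$,
\begin{align}
p\geq\frac{\nu w(Z)-d(Z)}{M},\qquad d(Z')\leq d(Z)-p+\frac{\Delta(Z)}{M},\qquad\Delta(Z')\leq\rho\Delta(Z). \label{eqn:step}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Let $Z_0$ be constant, and obtain $Z_{j+1}$ from $Z_j$ by Lemma~\ref{lem:step}. Put $\xi_j=K-w(Z_j)$, so that $\xi_0=0$ and $\xi_j\leq K$. By \eqref{eqn:costs}, $d(Z_0)\leq N\beta$ and $\Delta(Z_0)\leq N\gamma$. The third inequality in \eqref{eqn:step} gives $\Delta(Z_j)\leq N\gamma\rho^j$. Summing the second inequality then gives
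\begin{align}
d(Z_j)\leq N\beta-\xi_j+N\gamma(\rho^j-1).
\end{align}
Substituting this into the first inequality, and using $N=\nu K$, we get
\begin{align}
\xi_{j+1}\geq\sigma\xi_j+\frac KM\left[\nu(1-\beta)-\nu\gamma(\rho^j-1)\right]. \label{eqn:rec}
\end{align}
Let $c=\nu(1-\beta)+\gamma$. We claim that
\begin{align}
\xi_j/K\geq cG_j-\gamma(\rho^j-1). \label{eqn:ind}
\end{align}
This holds for $j=0$. If it holds for $j$, then by \eqref{eqn:rec} and $\sigma>0$,
\begin{align}
\frac{\xi_{j+1}}K&\geq c\left(\sigma G_j+\frac1M\right)-\gamma\left[\left(\sigma+\frac\nu M\right)(\rho^j-1)+\frac1M\right]\notag\\
&=cG_{j+1}-\gamma(\rho^{j+1}-1),
\end{align}
where we used $\sigma+\nu/M=\rho=1+1/M$. This proves \eqref{eqn:ind}, and \eqref{eqn:family} follows from $\xi_J\leq K$.
\end{proof}

\subsection{Bounding the Total Download by the Total Redundancy}
The cut-set bound says nothing once $\alpha\geq K/(N-1)$. The next bound remains useful beyond this point, and its right-hand side depends only on $K$ and the total redundancy.

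\begin{theorem}\label{thm:redundancy}
Let $N,K\geq2$. Every $(\alpha,\beta)\in\cR$ with $\tau=N\alpha-K>0$ satisfies
\begin{align}
N\beta\geq K\left[1-\tau\ln\left(1+\frac1\tau\right)\right]\geq\frac{K}{2(1+\tau)}. \label{eqn:redundancy}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:redundancy}.
\end{proof}

\subsection{Proofs of the Main Results}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:range}]
The point $(K/N,K/N)$ is achievable and lies on the cut-set line. If $K>N$, the same is true of the point in Proposition~\ref{prop:C}. If $K\leq N$, then $\alpha^*=K/N$. By convexity and \eqref{eqn:cutset}, equality holds on $[K/N,\alpha^*]$ in both cases.

Conversely, let $(\alpha,\beta)\in\cR$ have $\gamma=0$. Theorem~\ref{thm:family} gives $\nu(1-\beta)G_J\leq1$ for all $J$. If $K\geq N$, then $\sigma\geq1$ and $G_J\to\infty$, so $\beta\geq1$. If $K<N$, then $0<\sigma<1$ and $G_J\to1/(\nu-1)$, so $\beta\geq1/\nu=K/N$. Since $\alpha=(K-\beta)/(N-1)$, both cases give $\alpha\leq\alpha^*$.
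\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curved}]
Let $\Gamma(\epsilon)$ be the middle expression in \eqref{eqn:curved}. It is the value of $\gamma$ at the point $(1+\epsilon,\beta_{\min}(1+\epsilon))$.

For the lower bound, note that $\nu=\sigma=1$, $G_J=J/M$, and $1-\beta+\gamma=(N-1)\epsilon$. Thus \eqref{eqn:family} reads
\begin{align}
\epsilon J/N\leq1+\Gamma(\epsilon)(\rho^J-1).
\end{align}
Take $J=\lceil N/\epsilon\rceil+N$. The left side is then at least $1+\epsilon$, so $\Gamma(\epsilon)\geq\epsilon\rho^{-J}\geq\epsilon\exp(-J/M)$. Moreover,
\begin{align}
\frac JM\leq\frac1{(N-1)\epsilon}+\frac{N+1}{M}\leq\frac1{(N-1)\epsilon}+\frac32,
\end{align}
and $\exp(-3/2)>1/5$.

For the upper bound, let $\tau=N\epsilon$, and choose $L\geq1$ with $\frac1{L+1}\leq\tau\leq\frac1L$. Space-sharing between the codes of Proposition~\ref{prop:D} with message lengths $L$ and $L+1$ gives
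\begin{align}
\frac{N}{N-1}\Gamma(\epsilon)\leq\frac{2\tau}{L+2}-\frac1{(L+1)(L+2)}\leq\frac{2\tau}{L+2}-\frac1{(L+2)^2}\leq\tau^2.
\end{align}
Indeed, the first affine expression equals $\frac1{L(L+1)}$ at $\tau=\frac1L$ and $\frac1{(L+1)(L+2)}$ at $\tau=\frac1{L+1}$.

If $\cR$ had finitely many extreme points, then $\Gamma$ would be affine on some interval $(0,\epsilon_0)$. Since $0\leq\Gamma(\epsilon)\leq M\epsilon^2$, it would vanish there, contradicting the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $h=h_{N-1}\geq1$. Appendix~\ref{app:lp} exhibits a feasible solution of the relaxed LP which shows that
\begin{align}
\beta_{\mathrm{LP}}(\alpha^\circ)\leq\frac{h}{N-1}. \label{eqn:lpvalue}
\end{align}
At $\alpha^\circ$ the redundancy is $\tau=(K+2Nh)/(N-1)$, so Theorem~\ref{thm:redundancy} gives
\begin{align}
\beta_{\min}(\alpha^\circ)\geq\frac{N-1}{2N}\cdot\frac{K}{K+2Nh+N-1}\geq\frac{N-1}{2N}\cdot\frac K{K+3Nh}.
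\end{align}
The last fraction is at least $1/(4h)$ if $K\geq N$, and at least $1/2$ if $K\geq3Nh$. Comparing with \eqref{eqn:lpvalue} proves both claims.
\end{proof}

For $K<N$, the same results determine the saving in download that a small redundancy buys, up to a logarithmic factor.

\begin{corollary}\label{cor:few}
For $N\geq K\geq2$ and $0<\tau\leq1$,
\begin{align}
(K-1)\tau(1-\tau)\leq K-N\beta_{\min}\left(\frac{K+\tau}N\right)\leq\tau\min\left\{N-1,\;K\ln\left(1+\frac1\tau\right)\right\}.
\end{align}
\end{corollary}
\begin{proof}
The upper bound combines \eqref{eqn:cutset} and Theorem~\ref{thm:redundancy}. For $N=K$, the lower bound is the right inequality in \eqref{eqn:curved} with $\epsilon=\tau/K$. It extends to $N>K$ by the cyclic permutation lemma \cite[Lemma 1]{GZT}, which states that any achievable total storage and total download remain achievable with more servers.
\end{proof}

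\subsection{Numerical Results}
We evaluate the results for two of the systems considered in \cite{GZT}.

For $(N,K)=(8,20)$, the optimal tradeoff is $\beta=20-7\alpha$ on $5/2\leq\alpha\leq19/7$. At $\alpha=19/7$ the optimal download cost is $1$, whereas space-sharing among the codes of \cite{BanawanITW,GZT} gives about $1.56$.

For $(N,K)=(20,20)$ and $\alpha=1.05$, those codes give $\beta\approx0.66$, and Construction-D gives $\beta=0.525$. The cut-set bound is $0.05$ there, and Theorem~\ref{thm:redundancy} gives $\beta\geq1-\ln2\approx0.31$.

The ratio guaranteed by Theorem~\ref{thm:gap} becomes large only when there are many servers. For example, it exceeds $33$ when $N=1000$ and $K\geq22500$.

\section{Conclusion}\label{sec:conclusion}
We determined the exact set of storage costs at which the cut-set bound is the optimal tradeoff of a single-round PIR system. For $K=N$, the optimal region has infinitely many extreme points, so a precise characterization cannot come from a finite LP. The relaxed entropic LP, in addition, cannot give a constant-factor approximation of the download cost that is uniform in $N$ and $K$. We have not determined the tradeoff beyond $\alpha^*$. In particular, the two sides of \eqref{eqn:curved} have different orders, and for $K<N$ our results place the initial slope only between $-(N-1)$ and $-(K-1)$.

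\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Write $w,s,d,\Delta$ for the values at $Z$, and let $s_m=H(S_m|Z)$ and $d_m=H(A_m|Z)$. For a message index $k$ and two distinct servers $n$ and $m$, define
\begin{align}
&U_{k,n,m}=\big(W_k,(S_i)_{i<m,\,i\neq n}\big),\notag\\
&p_{k,n,m}=I(S_m;U_{k,n,m}|Z),\qquad e_{k,n,m}=I(S_m;U_{k,n,m}|A_m,Z).
\end{align}
Since $A_m$ is a function of $S_m$ and the key,
\begin{align}
I(A_m;U_{k,n,m}|Z)=p_{k,n,m}-e_{k,n,m}. \label{eqn:split}
\end{align}
Let $p$ and $e$ be the averages of $p_{k,n,m}$ and $e_{k,n,m}$ over the $KM$ triples.

\emph{A lower bound on $p$.} Fix $k$ and $n$. By the chain rule,
\begin{align}
\sum_{m\neq n}H(S_m|U_{k,n,m},Z)=H(S_{-n}|W_k,Z). \label{eqn:chainS}
\end{align}
Hence
\begin{align}
\sum_{m\neq n}p_{k,n,m}=\sum_{m\neq n}s_m-H(S_{-n}|W_k,Z)\geq I(S_{-n};W_k|Z)\geq H(W_k|Z)-d_n,
\end{align}
where the last step uses $H(W_k|S_{-n},Z)\leq H(A_n|Z)$, a consequence of \eqref{eqn:all}. Summing over $k$ and $n$, and using $\sum_kH(W_k|Z)\geq w$, gives $KMp\geq Nw-Kd$. That is,
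\begin{align}
p\geq(\nu w-d)/M. \label{eqn:pbound}
\end{align}

\emph{An upper bound on $e$.} Fix $k$ and $n$ again. Given the key, $U_{k,n,m}$ determines $W_k$ and the answers $A_i^{[k]}$ with $i<m$, $i\neq n$. Therefore
\begin{align}
\sum_{m\neq n}H(A_m|U_{k,n,m},Z)\leq H(A_{-n}^{[k]}|W_k,Z). \label{eqn:chainA}
\end{align}
From \eqref{eqn:split}, \eqref{eqn:chainS} and \eqref{eqn:chainA},
\begin{align}
\sum_{m\neq n}e_{k,n,m}&\leq\sum_{m\neq n}(s_m-d_m)-H(S_{-n}|W_k,Z)+H(A_{-n}^{[k]}|W_k,Z)\notag\\
&=\sum_{m\neq n}(s_m-d_m)-H(S_{-n}|A_{-n}^{[k]},W_k,Z).
\end{align}
By \eqref{eqn:correct} and then \eqref{eqn:all},
\begin{align}
H(S_{-n}|A_{-n}^{[k]},W_k,Z)\geq H(S_{-n}|A_{1:N}^{[k]},Z)=H(W|A_{1:N}^{[k]},Z)\geq w-d.
\end{align}
Summing over $n$ and averaging over $k$, we obtain
\begin{align}
Me\leq(N-1)(s-d)-N(w-d)=\Delta. \label{eqn:ebound}
\end{align}

\emph{The new side variable.} Draw a triple $(k,n,m)$ uniformly and independently of $(W,Z,\bF)$. Then, with fresh randomness, draw $Y$ from the conditional distribution of $U_{k,n,m}$ given the actual value of $(S_m,Z)$. Put $Z'=(Z,k,n,m,Y)$, which is a side variable.

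For a fixed triple, $(S_m,Z,Y)$ has the same distribution as $(S_m,Z,U_{k,n,m})$. Also, $Y$ is conditionally independent of $W$ given $(S_m,Z)$. Thus
\begin{align}
I(W;Y|Z)=I(S_m;Y|Z)=p_{k,n,m},\qquad I(A_m;Y|Z)=p_{k,n,m}-e_{k,n,m}.
\end{align}
Conditioning on $Y$ does not increase the entropies that belong to the servers other than $m$. Averaging over the triple gives
\begin{align}
w(Z')=w-p,\qquad s(Z')\leq s-p,\qquad d(Z')\leq d-p+e.
\end{align}
It follows that $\Delta(Z')\leq\Delta-(N-1)p-p+e+Np=\Delta+e$. Together with \eqref{eqn:pbound} and \eqref{eqn:ebound}, this proves \eqref{eqn:step}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:redundancy}}\label{app:redundancy}
We condition each server on an extremal auxiliary variable, so that its answer satisfies a strong data processing inequality in the mutual information form of \cite{AGKN}. For $\kappa\in[0,1]$, define
\begin{align}
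\psi(\kappa)=\sum_{n=1}^N\min_{Z_n}\big[I(S_n;Z_n|A_n)+\kappa H(S_n|Z_n)\big], \label{eqn:psi}
\end{align}
where $Z_n$ ranges over side variables. The $n$-th bracket depends only on the joint distribution of $(S_n,Z_n)$. It is a constant plus the average, over $Z_n$, of a continuous function of the conditional distribution of $S_n$. Hence the minimum is attained, by Carath\'eodory's theorem and compactness.

The function $\psi$ is a minimum of affine functions with bounded slopes, so it is concave and Lipschitz. Let $\tau_0=\sum_nH(S_n)-K$, which is at most $\tau$. We have $\psi(0)=0$. Since $H(S_n|Z_n)\geq H(S_n|A_n,Z_n)$,
\begin{align}
\psi(1)\geq\sum_{n=1}^NH(S_n|A_n)\geq K+\tau_0-N\beta. \label{eqn:psione}
\end{align}

Fix $\kappa\in(0,1)$ at which $\psi$ is differentiable, and choose minimizers $Z_1,\ldots,Z_N$. The affine function that they define touches $\psi$ from above at $\kappa$, so
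\begin{align}
\psi'(\kappa)=\sum_{n=1}^NH(S_n|Z_n).
\end{align}
Generate each $Z_n$ from $S_n$ with independent randomness, and let $Z=(Z_1,\ldots,Z_N)$. The $Z_n$ are conditionally independent given $W$, so $I(W;Z)\leq\sum_nI(S_n;Z_n)$. Equivalently,
\begin{align}
\psi'(\kappa)-H(W|Z)\leq\tau_0. \label{eqn:tc}
\end{align}

Let $Y$ be any function of $(W,Z)$. The pair $(Z_n,Y)$ is a competitor in \eqref{eqn:psi}, so $I(S_n;Y|A_n,Z_n)\geq\kappa I(S_n;Y|Z_n)$. Since $A_n$ is a function of $S_n$ and the key, this is the same as
\begin{align}
I(A_n;Y|Z_n)\leq(1-\kappa)I(S_n;Y|Z_n). \label{eqn:sdpi}
\end{align}
Fix $k$, and apply \eqref{eqn:sdpi} to $Y_n=(Z,W_k,S_{1:n-1})$:
\begin{align}
H(W_k|Z)&=H(A_{1:N}^{[k]}|Z)-H(A_{1:N}^{[k]}|W_k,Z)\notag\\
&\leq\sum_{n=1}^N\big[H(A_n|Z_n)-H(A_n|Y_n)\big]\notag\\
&\leq(1-\kappa)\sum_{n=1}^N\big[H(S_n|Z_n)-H(S_n|Y_n)\big]\notag\\
&=(1-\kappa)\big[\psi'(\kappa)-H(W|Z)+H(W_k|Z)\big].
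\end{align}
The first line uses \eqref{eqn:correct}. The second uses subadditivity, the chain rule, and the fact that $S_{1:n-1}$ and the key determine the first $n-1$ answers. The last line uses $\sum_nH(S_n|Y_n)=H(W|W_k,Z)$.

With \eqref{eqn:tc}, this yields $H(W_k|Z)\leq\tau(1-\kappa)/\kappa$. We also have $H(W_k|Z)\leq1$. Summing over $k$ and using \eqref{eqn:tc} once more,
\begin{align}
\psi'(\kappa)\leq\tau_0+K\min\left\{1,\frac{\tau(1-\kappa)}{\kappa}\right\}.
\end{align}
The two terms in the minimum are equal at $\kappa_0=\tau/(1+\tau)$. Integrating over $(0,1)$ gives
\begin{align}
\psi(1)\leq\tau_0+K\left[\kappa_0+\tau\ln\frac1{\kappa_0}-\tau(1-\kappa_0)\right]=\tau_0+K\tau\ln\left(1+\frac1\tau\right).
\end{align}
Comparing with \eqref{eqn:psione} proves the first inequality in \eqref{eqn:redundancy}. The second follows from $\ln(1+\frac1\tau)\leq\frac12(\frac1\tau+\frac1{1+\tau})$, which is the trapezoid bound for the convex function $1/t$ on $[\tau,1+\tau]$. \hfill$\square$

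\section{Proof of the Bound \eqref{eqn:lpvalue}}\label{app:lp}
The relaxed entropic LP has variables $x_k(a,b)$ and $y_k(a,b)$, for $k\in[1:K]$ and integers $a,b\geq0$ with $a+b\leq N$. They stand for the joint entropy of the contents of $a$ servers and the answers of $b$ other servers to a request for $W_k$, conditioned on $W_{1:k}$ and on $W_{1:k-1}$, respectively.

We regard a function of $(a,b)$ as a function on $\{0,1,2\}^N$, where $a$ counts the coordinates equal to $2$ and $b$ counts those equal to $1$. The LP minimizes $a_0y_1(1,0)+b_0y_1(0,1)$ under the following constraints, each imposed wherever its terms are defined.
\begin{itemize}
\item Submodular: each $x_k$ and $y_k$ is submodular with respect to the coordinatewise maximum and minimum.
\item Monotone: each $x_k$ and $y_k$ is nondecreasing in $b$.
\item Decodable: $y_k(a,N-a)\geq1+x_k(a,N-a)$ for $a\leq N-1$.
\item Han's inequality: $y_k(0,b)\geq\frac bNy_k(0,N)$.
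\item Privacy and invariance: $x_k(a,1)=y_{k+1}(a,1)$ and $x_k(a,0)=y_{k+1}(a,0)$.
\item Boundary: $x_K=0$.
\end{itemize}

Let $\phi(j)=h_{N-1-j}/(N-1)$ for $j\in[0:N-1]$, and $\phi(N)=0$. Put $\Phi(a)=\sum_{j=0}^{a-1}\phi(j)$ and $\mu(a)=\min\{1,a/(N-1)\}$. Both $\Phi$ and $\mu$ are concave. Define $x_K=0$ and
\begin{align}
x_k(a,b)&=(K-k)\mu(a)+\Phi(a)+\Phi(a+b),&&k\in[1:K-1], \label{eqn:x}\\
y_k(a,b)&=(K-k+1)\mu(a)+2\Phi(a)+b\phi(a),&&k\in[1:K].
\end{align}
The monotone, privacy, invariance and boundary constraints hold by inspection. Han's inequality holds with equality, since $y_k(0,b)=b\phi(0)$.

For decodability, let $k<K$ and $r=N-1-a\geq0$. Then
\begin{align}
y_k(a,N-a)-x_k(a,N-a)&=\mu(a)+\sum_{j=a}^{N-1}\big(\phi(a)-\phi(j)\big)\notag\\
&=\frac{a+\sum_{i=0}^r(h_r-h_i)}{N-1}=1,
\end{align}
because $\sum_{i=0}^r(h_r-h_i)=r$. For $k=K$, the same identity holds with the right side of \eqref{eqn:x} in place of $x_K$. That expression is nonnegative, so the constraint also holds with $x_K=0$.

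For submodularity, a concave function of $a$, or of $a+b$, is submodular. It therefore remains to consider $f(a,b)=2\Phi(a)+b\phi(a)$. On a product of chains, it suffices to show that the increment from raising one coordinate by one level does not grow when a different coordinate is raised by one level \cite{Topkis}. This condition is symmetric in the two coordinates.

Raising a coordinate from $0$ to $1$ increases $f$ by $\phi(a)$, which is nonincreasing in $a$. This handles every pair of steps that includes a step from $0$ to $1$. Raising a coordinate from $1$ to $2$ increases $f$ by
\begin{align}
\iota(a,b)=\phi(a)-(b-1)\delta_a,\qquad\text{where }\delta_a=\phi(a)-\phi(a+1).
\end{align}
For two such steps we have $b\geq2$, and
\begin{align}
\iota(a,b)-\iota(a+1,b-1)=(b-2)(\delta_{a+1}-\delta_a).
\end{align}
This is zero if $b=2$. If $b\geq3$, then $a+1\leq N-2$, and $\delta_a=\frac1{(N-1)(N-1-a)}$ is increasing on $[0:N-2]$, so the difference is positive.

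The solution is therefore feasible. It has $y_1(1,0)=\alpha^\circ$ and $y_1(0,1)=h_{N-1}/(N-1)$. This pair satisfies every bound that the LP produces, which proves \eqref{eqn:lpvalue}. \hfill$\square$

\end{document}
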